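# Hidden Priors and the Label Complexity of Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study domain adaptation with an arbitrary hypothesis class $\mathcal H=\mathcal F\circ\mathcal G$. Existing risk decompositions bound the target risk or explain why a particular method fails. They do not determine the best target risk attainable from $n$ labeled source examples.

We determine the minimax excess risk, up to logarithmic factors in risk and sample size. The result holds for every class, every bounded loss, all known input distributions, and every convex assumption relating source labels to target labels. Such assumptions include covariate shift, conditional invariance of a given representation, and bounded conditional label divergence. The answer is the largest risk of acting without data, over priors whose one-sample strong data processing constant is at most $1/n$. No dimension or covering number separates the upper and lower bounds.

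Two consequences follow. For binary classification under label-symmetric assumptions, some risk decomposition is always within a logarithmic factor of the best algorithm, and a factor of nearly that size is unavoidable. With multiple sources, a comparison of pairwise KL divergences bounds how many source labels replace one target label, for all classes and losses.

## 1 Introduction

In domain adaptation, a predictor $f\in\mathcal F$ and a representation $\phi\in\mathcal G$ are trained with labels from source domains and evaluated on a target domain. Most of the theory proceeds through inequalities of the form

$$R^t(f\circ\phi)\le(\text{a source risk})+(\text{a measure of shift})+(\text{a remainder}).\tag{1}$$

Different measures of shift lead to different algorithms, including domain adversarial training [2, 3], importance weighting [4], and methods based on support overlap [5].

Wu et al. [1] replace (1) by an equality. It splits the target risk into source risk, representation conditional label divergence, absolutely continuous risk and singular risk. This identifies the terms that DANN [3] and Invariant Risk Minimization (IRM) [8] leave uncontrolled.

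Their equality concerns one population-level predictor. It does not say how small the target risk can be made with finitely many labels. Nor does it say whether an algorithm unrelated to any decomposition could do much better. We therefore ask: *given the class, the input distributions, and an assumption about the labels, what target risk can the best algorithm reach with $n$ source labels?*

### 1.1 Overview of our theory and results

Call a prior on the unknown domains *$n$-hidden* if every reweighting of it changes the law of one source example by at most a $1/n$ fraction of the change in the prior, both measured in KL divergence. Let $J_n$ be the largest excess target risk that an $n$-hidden prior forces on a learner with no data. Let $M_n$ be the minimax excess target risk with $n$ labels.

**Single-Source Domain Adaptation (SSDA).**

- For every convex assumption, and up to an additive $1/n$,
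$$M_{n\cdot\mathrm{polylog}(n)}\ \le\ J_{2n}\ \le\ O(\log n)\,M_n$$
(Theorem 1). The first inequality does not need convexity. The bounds do not depend on the sizes of the input space, $\mathcal F$ or $\mathcal G$.
- For binary classification, when the assumption is also symmetric in the two labels, the best decomposition into a bias term and a Rademacher term is within $O(\log n)$ of $M_n$ (Theorem 2). Under covariate shift, these terms are finite-sample counterparts of the singular and absolutely continuous risks of [1].
- In both results, a loss of order $\log n/\log\log n$ is necessary (Proposition 1).

**Multi-Source Domain Adaptation (MSDA).**

- Suppose the sources jointly separate any two admissible labelings at least $1/\rho$ as well as the target does. Then $\tilde O(\rho n)$ source labels do the work of $n$ target labels, up to a logarithmic factor in risk (Theorem 3). The supports may be disjoint.
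- The IRM assumption, that some unknown $\phi\in\mathcal G$ is invariant, is not convex. For finite $\mathcal G$ the characterization survives with an extra factor $O(\varepsilon^{-1}\log|\mathcal G|)$ in sample size at accuracy $\varepsilon$ (Proposition 2).

The results are information-theoretic, and we make no claim about running time.

## 2 Preliminaries

Logarithms are natural unless a base is shown. The letter $C$ denotes universal constants.

**Worlds.** The input space $\mathcal X$ is finite, of arbitrary size, and the labels are $[K]$ with $K\ge2$. A *world* is a pair $\theta=(p_\theta,q_\theta)$. Here $p_\theta$ is the law of one training observation, on a finite set $\mathcal Z$, and $q_\theta$ is the target law on $\mathcal X\times[K]$. An *assumption* is a nonempty set $\Theta$ of worlds. Convex combinations of worlds are taken componentwise.

**Unlabeled data.** As in [9], we model unlimited unlabeled data by fixing the source and target input distributions $P$ and $Q$ across $\Theta$. Theorem 1 uses only the following consequence: there is a probability distribution $\mu$ with

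$$p_\theta\le K\mu\qquad\text{for all }\theta\in\Theta.\tag{2}$$

Indeed, take $\mu$ to be $P$ times the uniform distribution on labels.

**Risks.** For a loss $\ell$ with values in $[0,1]$, put

$$R^\theta(h)=\mathbb E_{q_\theta}\ell(h(X),Y),\qquad V(\theta)=\inf_{h\in\mathcal H}R^\theta(h).$$

A learner sees $S\sim p_\theta^{\otimes n}$ and returns a possibly random $\hat h\in\mathcal H$. The minimax excess risk is

$$M_n=\inf_{\text{learners}}\ \sup_{\theta\in\Theta}\ \big(\mathbb E\,R^\theta(\hat h)-V(\theta)\big).$$

Our lower bounds concern learners whose output lies in $\mathcal H$.

**Convex assumptions.** Following [1], let $f^e_\phi(\gamma)$ be the label distribution in domain $e$ given $\phi(X)=\gamma$. Since the input distributions are fixed, $f^e_\phi$ is affine in $\theta$. Each of the following assumptions is therefore convex, as is any intersection of them:

- covariate shift, with the common conditional label distribution unrestricted or restricted to a convex set, such as a Lipschitz or kernel ball;
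- environment conditional invariance (ECI) of a given $\phi$, meaning $f^s_\phi=f^t_\phi$ on the common support;
- a bound on the conditional label divergence $\mathbb E_Q\,\mathrm{KL}\big(f^t_\phi(\phi(X))\,\|\,f^s_\phi(\phi(X))\big)$, taken over the common support.

The hypothesis class is never required to be convex.

**Priors.** A prior $\pi$ is a finitely supported distribution on $\Theta$. Its mean world is $\theta_\pi=(p_\pi,q_\pi)$.

## 3 Single-Source Domain Adaptation

### 3.1 A Two-Sided Characterization of Target Risk

We first measure what it costs not to know the world.

**Definition 1 (Bayesian Gap).** The gap of a prior $\pi$ is

$$\Gamma(\pi)=V(\theta_\pi)-\mathbb E_\pi V(\theta)=\inf_{h\in\mathcal H}\mathbb E_\pi\big[R^\theta(h)-V(\theta)\big].$$

Next we specify which priors count as hard at sample size $n$.

**Definition 2 (Hidden Prior).** For real $n>0$, a prior $\pi$ is *$n$-hidden* if

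$$n\,\mathrm{KL}(p_\nu\|p_\pi)\le\mathrm{KL}(\nu\|\pi)\qquad\text{for all }\nu\ll\pi.$$

This says that the channel from $\theta$ to one observation has strong data processing constant at most $1/n$ at $\pi$ [20, 21]. By the Donsker–Varadhan formula, it is equivalent to

$$\mathbb E_\pi \exp(n\,\mathbb E_{p_\theta}g)\le(\mathbb E_{p_\pi}e^g)^n\qquad\text{for all }g:\mathcal Z\to\mathbb R.$$

In this sense, $p_\theta$ fluctuates no more than the empirical distribution of $n$ draws from $p_\pi$.

**Definition 3 (Adaptation Modulus).** $J_n=\sup\{\Gamma(\pi):\pi\text{ is }n\text{-hidden}\}$.

The modulus is nonincreasing in $n$. Its definition involves a single observation and no learning algorithm.

**Theorem 1 (Characterization of Target Risk).** *Assume (2), and let $0<\delta\le1/2$.*

*(a) For every $\Theta$, every $n\ge1$ and every integer $N\ge Cn\log^4(nK/\delta)$,*

$$M_N\le J_n+\delta.$$

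*(b) If $\Theta$ is convex, then for every integer $n\ge1$ and every $\lambda>1$,*

$$J_{\lambda n}\le(T+2)\,M_n+\delta,\qquad T=\left\lceil\log_\lambda\frac{2n\log K}{\delta}\right\rceil.$$

Taking $\lambda=2$ loses a logarithmic factor in risk. Taking $\lambda=(2n\log K/\delta)^\gamma$ for a fixed $\gamma>0$ loses only the constant factor $\lceil1/\gamma\rceil+2$, at the price of a small power of the sample size.

The proof is in Appendix A. For (b), we repeatedly replace the world by its posterior mean. The prior stays hidden, its gap falls by at most $M_n$, and the information in one observation falls by a factor $\lambda$.

For (a), the learner keeps only a selected summary of each batch of data. Each summary halves a measure of how far the posterior is from being hidden.

**Cross entropy and Bayesian predictors.** In the setting of [1], $\ell$ is cross entropy and each representation carries its Bayesian optimal predictor. Then $V(\theta)=\min_\phi H_\theta(Y|\phi(X))$, with entropy computed on the target. Let $\bar\phi$ attain this minimum for the mean world. Writing $f^\theta_{\bar\phi}$ for the target Bayesian predictor of world $\theta$, evaluated at $\bar\phi(X)$, we have

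$$\Gamma(\pi)=\underbrace{\mathbb E_\pi\mathbb E_Q\,\mathrm{KL}\big(f^\theta_{\bar\phi}\,\|\,f^{\theta_\pi}_{\bar\phi}\big)}_{\text{conditional label divergence}}+\underbrace{\mathbb E_\pi\Big[H_\theta(Y|\bar\phi(X))-\min_\phi H_\theta(Y|\phi(X))\Big]}_{\text{choice of representation}}.$$

Cross entropy is unbounded, but this is harmless. Mixing every prediction with the uniform distribution at weight $\tau\le1/2$ bounds the loss by $\log(K/\tau)$. It changes each of $V$, $\Gamma$ and $M_n$ by at most $2\tau$. Theorem 1 then applies after rescaling.

### 3.2 The Best Risk Decomposition

Now take labels $\pm1$, a class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$, and the $0$-$1$ loss. Describe a world by $\theta=(a,b)$, where $a(x)$ and $b(x)$ are the conditional means of the source and target labels. With $\langle u,v\rangle_Q=\mathbb E_Q[uv]$,

$$R^\theta(h)=\tfrac12-\tfrac12\langle b,h\rangle_Q.$$

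We call $\Theta$ *symmetric* if it is closed under $(a,b)\mapsto(-a,-b)$. Unrestricted covariate shift, ECI and bounded conditional label divergence are all symmetric.

**Definition 4 (Risk Decomposition).** A decomposition consists of a surrogate $g_h:\mathcal X\to\mathbb R$ for each $h\in\mathcal H$ and a common offset $c:\mathcal X\to\mathbb R$. Its bias and complexity are

$$\beta(g,c)=\max_h\sup_{(a,b)\in\Theta}\big[\langle b,h-c\rangle_Q-\langle a,g_h\rangle_P\big],\qquad \mathrm{Rad}_n(g)=\mathbb E\max_h\frac1n\sum_{i=1}^n\epsilon_ig_h(X_i).$$

Here the $X_i\sim P$ and the uniform signs $\epsilon_i$ are independent. Let

$$D_n=\inf_{g,c}\big[\beta(g,c)+\mathrm{Rad}_n(g)\big].$$

Each decomposition comes with an algorithm: choose $h$ to maximize $\sum_iY_ig_h(X_i)$ on the source sample. The choice $g_h=h$ is empirical risk minimization, and $g_h=h\,dQ/dP$ is importance weighting. Reweightings that depend on the hypothesis were proposed in [7].

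**Theorem 2 (Risk Decompositions Are Complete).** *Let $\Theta$ be compact, convex and symmetric. The algorithm of a decomposition has expected excess target risk at most $\beta(g,c)+\mathrm{Rad}_n(g)$. Moreover, for $0<\delta\le1/2$,*

$$M_n\ \le\ D_n\ \le\ 24\,J_{2n}\ \le\ C\big(M_n\log(n/\delta)+\delta\big).$$

Under unrestricted covariate shift, the bias can be computed explicitly:

$$D_n=\inf_{g,c}\Big[\underbrace{\max_h\sum_x\big|Q(x)(h(x)-c(x))-P(x)g_h(x)\big|}_{\text{singular part}}+\underbrace{\mathrm{Rad}_n(g)}_{\text{absolutely continuous part}}\Big].$$

Each signed measure $(h-c)Q$ is split into a part $g_hP$, which is estimated from the source, and a remainder, which is charged its full mass. The Lebesgue decomposition used in [1] corresponds to the case $n=\infty$. At finite $n$, the best split may depend on both $n$ and $h$.

### 3.3 Comparison with existing bounds

**Domain adaptation bounds.** The bounds in [2, 4, 5, 7] are upper bounds. Matching lower bounds are known for worst cases over families of source–target pairs, for example those with a given transfer exponent [10, 11]. For a given pair, they are known in particular models, such as linear regression over ellipsoids [12] and regular parametric families [13]. Theorem 1 holds for each given pair, class and loss.

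**General minimax theory.** Over a convex model, two-point priors characterize the estimation of one linear functional [14, 15, 16]. Metric entropy characterizes estimation when the loss is the information metric itself [17]. In domain adaptation, the loss involves many functionals and is measured on a different distribution from the data.

To our knowledge, the closest general results use the decision–estimation coefficient [18, 19]. For convex models, [19] bounds sample complexity below by essentially the maximum of two quantities and above by their product. The gap can therefore be quadratic. For independent samples satisfying (2), Theorem 1 uses one quantity and leaves logarithmic gaps. It does not cover the interactive problems treated in those papers.

### 3.4 Analysis of examples

**Example 1 (Conditional label divergence).** In the failure example of [5, 6], two representations fit the source perfectly and predict opposite target labels. Consider the two worlds in which one or the other is correct. They have the same source law, so the uniform prior on them is $n$-hidden for every $n$. Its gap is $1/2$.

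**Example 2 (Covariate shift).** Let $\mathcal H$ contain all classifiers. Draw the values

$$a(x)=b(x)=\pm\min\{1,(2nP(x))^{-1/2}\}$$

with independent uniform signs. Pinsker's inequality and superadditivity of KL divergence relative to a product measure show that this prior is $n$-hidden. Its gap has order

$$\sum_xQ(x)\min\{1,(nP(x))^{-1/2}\}.$$

The decomposition that importance-weights points with $nP(x)\ge1$ and discards the rest gives the same order.

The logarithmic losses in Theorems 1(b) and 2 cannot be replaced by constants.

**Proposition 1 (A Nearly Logarithmic Loss Is Necessary).** *Let $\lambda\ge2$, let $L\ge2$ be an integer, and let $n\ge(C\lambda L)^{5L}$. There is a binary classification problem with unrestricted covariate shift for which*

$$J_{\lambda n}\ge\tfrac12,\qquad D_n\ge\tfrac78,\qquad M_n\le\tfrac4L.$$

One can take $L$ of order $\log n/\log(\lambda\log n)$. For fixed $\delta$, the factor in Theorem 1(b) thus has the optimal order when $\log n\le\lambda\le n$. The factor in Theorem 2 is optimal up to $\log\log n$. The good learner in this example uses products of pairs of labels, whereas decompositions use only linear statistics.

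We do not know whether the factor $\log^4$ in Theorem 1(a) is needed.

## 4 Multi-Source Domain Adaptation

Let $\mathcal E_{\rm tr}$ be a finite set of sources and $e_0$ the target, all with known input distributions. A world specifies a joint law $p^e_\theta$ for each domain. A training observation is $(e,X,Y)$, where $e$ is drawn from fixed weights $w$ on $\mathcal E_{\rm tr}$ and $(X,Y)\sim p^e_\theta$. Condition (2) holds, so Theorem 1 applies with no dependence on the number of sources.

### 4.1 The Price of a Target Label

**Definition 5 (Transfer Coefficient).** The transfer coefficient is the least $\rho\ge1$ such that

$$\mathrm{KL}(p^{e_0}_\theta\|p^{e_0}_{\theta'})\le\rho\sum_{e\in\mathcal E_{\rm tr}}w_e\,\mathrm{KL}(p^e_\theta\|p^e_{\theta'})\qquad\text{for all }\theta,\theta'\in\Theta.$$

This is a scaled version of the "less noisy" order on channels [26]. It compares worlds two at a time and does not involve $\mathcal H$ or the loss. Let $M^{e_0}_n$ be the minimax excess risk when the learner receives $n$ labeled *target* examples instead of source examples.

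**Theorem 3 (Source Labels Replace Target Labels).** *Let $\Theta$ be convex with finite transfer coefficient $\rho$, and let $0<\delta\le1/2$. For every class and every loss with values in $[0,1]$,*

$$M_N\le C\log(nK/\delta)\,M^{e_0}_n+2\delta\qquad\text{whenever}\qquad N\ge C\rho n\log^4(\rho nK/\delta).$$

With bounded density ratios, such a statement would follow from rejection sampling. Theorem 3 needs no overlap.

For example, suppose $\Pr[Y=1|x]=\frac12+\langle v,\phi(x)\rangle$ in every domain. Let $v$ range over any convex set that keeps these probabilities in $[1/4,3/4]$, and put $\Sigma^e=\mathbb E_e[\phi(X)\phi(X)^\top]$. On this interval, binary KL divergence lies between $2$ and $16/3$ times the squared difference. Hence

$$\Sigma^{e_0}\preceq\kappa\sum_ew_e\Sigma^e\quad\Longrightarrow\quad\rho\le\max\{1,8\kappa/3\}.$$

The conclusion holds even when the dimension of $\phi$ is far larger than the sample size.

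### 4.2 Unknown Representations and Invariant Risk Minimization

IRM assumes that ECI holds for some unknown $\phi\in\mathcal G$. This assumption is a union $\Theta=\bigcup_\phi\Theta_\phi$ of convex sets. Theorem 1(a) applies unchanged, and part (b) takes the following weaker form.

**Proposition 2 (Unknown Invariant Representation).** *If $\Theta$ satisfies (2) and is a union of $|\mathcal G|<\infty$ convex sets, then, in the notation of Theorem 1(b),*

$$J_{\lambda n}\le(T+2)M_n+\delta+\frac{2\log|\mathcal G|}{\lambda-1}.$$

The choice $\lambda=2+2\varepsilon^{-1}\log|\mathcal G|$ makes the last term at most $\varepsilon$. This cost does not depend on the predictor class $\mathcal F$.

## 5 Broader Impact

These results concern the limits of learning under a stated assumption about the target labels. They do not verify that assumption, and applications would need to justify it separately.

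## References

[1] X. Wu, Y. Guo, J. Chen, Y. Liang, S. Jha, P. Chalasani. Representation Bayesian risk decompositions and multi-source domain adaptation. arXiv:2004.10390, 2020.

[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.

[3] Y. Ganin et al. Domain-adversarial training of neural networks. *JMLR*, 2016.

[4] C. Cortes, Y. Mansour, M. Mohri. Learning bounds for importance weighting. *NeurIPS*, 2010.

[5] F. Johansson, D. Sontag, R. Ranganath. Support and invertibility in domain-invariant representations. *AISTATS*, 2019.

[6] H. Zhao, R. Tachet des Combes, K. Zhang, G. Gordon. On learning invariant representations for domain adaptation. *ICML*, 2019.

[7] C. Cortes, M. Mohri, A. Muñoz Medina. Adaptation based on generalized discrepancy. *JMLR*, 2019.

[8] M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

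[9] S. Ben-David, T. Lu, D. Pál. Does unlabeled data provably help? *COLT*, 2008.

[10] S. Kpotufe, G. Martinet. Marginal singularity, and the benefits of labels in covariate-shift. arXiv:1803.01833, 2018.

[11] S. Hanneke, S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.

[12] R. Pathak, M. Wainwright, L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Annals of Statistics*, 2024.

[13] J. Ge, S. Tang, J. Fan, C. Ma, C. Jin. Maximum likelihood estimation is all you need for well-specified covariate shift. *ICLR*, 2024.

[14] D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

[15] A. Juditsky, A. Nemirovski. *Statistical Inference via Convex Optimization*. Princeton University Press, 2020.

[16] Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation. arXiv:1902.05616, 2019.

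[17] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

[18] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[19] F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.

[20] R. Ahlswede, P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 1976.

[21] V. Anantharam, A. Gohari, S. Kamath, C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

[22] N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. *Allerton*, 1999.

[23] T. Austin. Measure concentration and the weak Pinsker property. *Publications Mathématiques de l'IHÉS*, 2018.

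[24] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[25] A. Xu, M. Raginsky. Minimum excess risk in Bayesian learning. *IEEE Transactions on Information Theory*, 2022.

[26] A. Makur, Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 2018.

[27] K. Fan. Minimax theorems. *PNAS*, 1953.

[28] S. Ben-David, R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. *ALT*, 2012.

[29] Z. Zhang, W. Zhan, Y. Chen, S. Du, J. Lee. Optimal multi-distribution learning. *COLT*, 2024.

[30] C. Dwork, L. Hu, H. Shao. How many domains suffice for domain generalization? arXiv:2506.16704, 2025.

[31] S. Hanneke, M. Xu. When more data doesn't help: limits of adaptation in multitask learning. arXiv:2601.20774, 2026.

## A Proofs for Section 3

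We use the chain rule, data processing, Pinsker's inequality, the Donsker–Varadhan formula, and

$$\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)\le\chi^2(p\|q).$$

We also use the minimax theorem [27] in the following form. Let a function on a product of two convex sets be affine in each argument. If one set is compact and the function is continuous in that argument, then the infimum and supremum can be exchanged.

When $\theta\sim\pi$, we write $Z$ for a fresh draw from $p_\theta$. By (2),

$$I(\theta;Z)\le\mathbb E_\pi\mathrm{KL}(p_\theta\|\mu)\le\log K.\tag{3}$$

### A.1 Proof of Theorem 1(b)

Let $\pi_0$ be $\lambda n$-hidden. Given $\pi_j$, draw $\theta\sim\pi_j$ and $S\sim p_\theta^{\otimes n}$. Let $\pi_{j+1}$ be the law of

$$\theta'=\mathbb E[\theta|S].$$

This law has finite support, and it is supported on $\Theta$ by convexity. All the priors $\pi_j$ have the same mean world. Denote its observation law by $\bar p$.

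**The priors stay hidden.** Suppose $\pi_j$ is $\lambda n$-hidden, and let $\nu'\ll\pi_{j+1}$ have density $r$. Reweight the joint law of $(\theta,\theta')$ by $r(\theta')$. Let $\nu$ be the resulting law of $\theta$.

Since $\mathbb E[\theta|\theta']=\theta'$, we have $p_\nu=p_{\nu'}$. By data processing,

$$\lambda n\,\mathrm{KL}(p_{\nu'}\|\bar p)\le\mathrm{KL}(\nu\|\pi_j)\le\mathrm{KL}(\nu'\|\pi_{j+1}).$$

Thus $\pi_{j+1}$ is $\lambda n$-hidden.

**The information contracts.** Put $I_j=\mathbb E_{\pi_j}\mathrm{KL}(p_\theta\|\bar p)$. Apply Definition 2 to each posterior $\pi_j(\cdot|S)$ and average over $S$. This gives

$$\lambda nI_{j+1}\le I(\theta;S)\le\mathbb E_{\pi_j}\mathrm{KL}(p_\theta^{\otimes n}\|\bar p^{\otimes n})=nI_j.\tag{4}$$

By (3) and the choice of $T$, we obtain $nI_T\le\delta/2$.

**The gap decreases slowly.** Given $S$, a learner's output is independent of $\theta$. Since risk is affine in the world,

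$$\mathbb E R^\theta(\hat h)=\mathbb E R^{\theta'}(\hat h)\ge\mathbb EV(\theta').$$

It follows that

$$\Gamma(\pi_j)-\Gamma(\pi_{j+1})=\mathbb EV(\theta')-\mathbb EV(\theta)\le M_n.\tag{5}$$

**The last prior has a small gap.** Fix a learner. Let $e(\theta,S)\in[0,1]$ be its excess risk, averaged over its internal randomness. Let $\Pi_1$ be the joint law of $(\theta,S)$ under $\pi_T$, and let $\Pi_0$ be the product of its marginals.

Under $\Pi_0$ the output is independent of $\theta$, so $\Gamma(\pi_T)\le\mathbb E_{\Pi_0}e$. The triangle inequality in $\ell_2$ gives

$$\sqrt{\mathbb E_{\Pi_0}e}\le\sqrt{\mathbb E_{\Pi_1}e}+\|\sqrt{\Pi_1}-\sqrt{\Pi_0}\|_2\le\sqrt{\mathbb E_{\Pi_1}e}+\sqrt{nI_T}.$$

Squaring and taking the infimum over learners yields

$$\Gamma(\pi_T)\le2M_n+2nI_T.\tag{6}$$

Summing (5) for $0\le j<T$ and adding (6) gives $\Gamma(\pi_0)\le(T+2)M_n+\delta$. ∎

### A.2 Proof of Theorem 1(a)

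For a prior $\pi$ and a real $m\ge0$, define the information bottleneck value

$$\Delta_m(\pi)=\sup_U\big[mI(U;Z)-I(U;\theta)\big].$$

The supremum is over finite-valued $U$ that are independent of $Z$ given $\theta$. As a supremum of affine functions, $\Delta_m(\pi)$ is convex in $m$. By (3),

$$0\le\Delta_m(\pi)\le m\log K.$$

Choosing $U$ is the same as choosing a finite decomposition $\pi=\sum_u\alpha_u\nu_u$. In these terms, the objective is $-\sum_u\alpha_uF_m(\nu_u)$, where

$$F_m(\nu)=\mathrm{KL}(\nu\|\pi)-m\,\mathrm{KL}(p_\nu\|p_\pi).$$

This function is continuous on the simplex over the support of $\pi$. The convex hull of its graph is compact, so the supremum is attained.

**Lemma 1 (Nearly Hidden Priors).** *For every prior $\pi$,*

$$\Gamma(\pi)\le J_n+\sqrt{\Delta_{2n}(\pi)/2}.$$

*Proof.* Take $U$ attaining $\Delta_n(\pi)$, with all $\alpha_u>0$. We first show that every $\nu_u$ is $n$-hidden.

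Let $\nu\ll\nu_u$. For small $\epsilon>0$, write $\nu_u=\epsilon\nu+(1-\epsilon)\nu'$ with $\nu'$ a probability distribution. Expanding the divergences gives

$$\begin{aligned}
\epsilon F_n(\nu)+(1-\epsilon)F_n(\nu')-F_n(\nu_u)
={}&\epsilon\big[\mathrm{KL}(\nu\|\nu_u)-n\,\mathrm{KL}(p_\nu\|p_{\nu_u})\big]\\
&+(1-\epsilon)\big[\mathrm{KL}(\nu'\|\nu_u)-n\,\mathrm{KL}(p_{\nu'}\|p_{\nu_u})\big].
\end{aligned}$$

The left side is nonnegative, because otherwise splitting $\nu_u$ would improve the decomposition. The last bracket is $O(\epsilon^2)$. Dividing by $\epsilon$ and letting $\epsilon\to0$ shows that $\nu_u$ is $n$-hidden.

Next, $\Delta_n(\pi)\ge0$ gives $nI(U;Z)\ge I(U;\theta)$. Therefore

$$\sum_u\alpha_u\mathrm{KL}(\nu_u\|\pi)=I(U;\theta)\le2nI(U;Z)-I(U;\theta)\le\Delta_{2n}(\pi).$$

By Pinsker's inequality, some $\nu_u$ is within total variation distance $\sqrt{\Delta_{2n}(\pi)/2}$ of $\pi$. Finally, $\Gamma$ is $1$-Lipschitz in total variation, since it is an infimum of expectations of $[0,1]$-valued functions. ∎

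The variable $U$ in this proof is generated from $\theta$, so the learner cannot observe it. The next lemma builds a substitute from data.

**Lemma 2 (Halving).** *Let $0<\kappa\le m$ and $A\ge1$, and let $N_0\ge4(2+A)m^3/\kappa^2$ be an integer. For every prior $\pi$, there is a finite-valued randomized function $W$ of $N_0$ observations such that*

$$\mathbb E\,\Delta_m\big(\pi(\cdot|W)\big)\le\tfrac12\Delta_{m+2\kappa}(\pi)+mKAe^{-A}.$$

*Proof.* Take $U$ attaining $\Delta_{m-\kappa}(\pi)$. Its objective is nonnegative, so

$$I(U;\theta)\le mI(U;Z).\tag{7}$$

**Constructing $W$.** Given $(\theta,U)$, draw $Z_1,\dots,Z_{N_0}$ independently from $p_\theta$. By the chain rule,

$$\sum_{j=0}^{N_0-1}I(U;Z_{j+1}|Z_1,\dots,Z_j)\le I(U;\theta).$$

Choose $j$ with the smallest summand. Set $S=(Z_1,\dots,Z_j)$ and $Z=Z_{j+1}$. Using independent randomness, draw $W$ from the conditional law of $U$ given $S$.

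The pairs $(W,S)$ and $(U,S)$ have the same law. Hence

$$I(W;\theta)\le I(W;S)=I(U;S)\le I(U;\theta).\tag{8}$$

Also, the KL divergence of the law of $(U,S,Z)$ from that of $(W,S,Z)$ equals $I(U;Z|S)$. Discarding $S$ gives

$$\mathrm{KL}\big(\mathrm{Law}(U,Z)\,\|\,\mathrm{Law}(W,Z)\big)\le I(U;\theta)/N_0.\tag{9}$$

**$W$ predicts $Z$ almost as well as $U$ does.** The two laws in (9) have the same marginals. Let $\Pi$ be the product of these marginals, and let $r_U,r_W$ be the densities of the two laws relative to $\Pi$. With $\psi(x)=x\log x-x+1\ge0$,

$$I(U;Z)=\mathbb E_\Pi\psi(r_U),\qquad I(W;Z)=\mathbb E_\Pi\psi(r_W).$$

Conditional laws of $Z$ given $U$ or $W$ are mixtures of the $p_\theta$. By (2), both densities are therefore at most $B(z)=K\mu(z)/p_\pi(z)$.

Let $E=\{z:B(z)\le e^A\}$ and $\zeta=KAe^{-A}$. For each $z$, the density $r_U(\cdot,z)$ has mean one. Since $(\log x)/x$ decreases for $x\ge e$,

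$$\mathbb E_\Pi[\psi(r_U)\mathbf 1_{E^c}]\le\sum_{z\notin E}p_\pi(z)\log B(z)\le Ae^{-A}\sum_zp_\pi(z)B(z)\le\zeta.\tag{10}$$

On $E$ we use the inequality

$$x\log^2x\le\big(2+\max\{0,\log x\}\big)\psi(x).$$

For $x=e^{-u}$ with $u\ge0$, it reduces to $e^u\ge1+u+u^2/2$. For $x=e^u$, it reduces to $(2+u)e^{-u}\ge2-u$, which is $\tanh(u/2)\le u/2$.

Away from $y=0,1$, the squared derivative of the continuous function $y\mapsto\sqrt{\psi(y^2)}$ is $x\log^2x/\psi(x)$ at $x=y^2$. This function is therefore $\sqrt{2+A}$-Lipschitz on $[0,e^{A/2}]$. Minkowski's inequality and (9) give

$$\sqrt{\mathbb E_\Pi[\psi(r_U)\mathbf 1_E]}\le\sqrt{I(W;Z)}+\sqrt{(2+A)I(U;\theta)/N_0}.$$

Put $\eta=\kappa/(2m)$. By (7) and the choice of $N_0$, the last square root is at most $\eta\sqrt{I(U;Z)}$. Apply $(1-\eta)(x+y)^2\le x^2+y^2/\eta$ together with (10). This yields

$$I(W;Z)\ge(1-2\eta)I(U;Z)-\zeta.$$

Combining this with (8),

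$$mI(W;Z)-I(W;\theta)\ge\Delta_{m-\kappa}(\pi)-m\zeta.\tag{11}$$

**Conditioning on $W$.** For each value $w$, choose a variable $U'$ attaining $\Delta_m(\pi(\cdot|W=w))$, and generate it from $(\theta,w)$. The pair $(W,U')$ is admissible in the definition of $\Delta_m(\pi)$. By the chain rule,

$$\Delta_m(\pi)\ge mI(W;Z)-I(W;\theta)+\mathbb E\,\Delta_m\big(\pi(\cdot|W)\big).$$

Using (11), we get

$$\mathbb E\,\Delta_m\big(\pi(\cdot|W)\big)\le\Delta_m(\pi)-\Delta_{m-\kappa}(\pi)+m\zeta.$$

Finally, convexity and nonnegativity give

$$\Delta_m(\pi)-\Delta_{m-\kappa}(\pi)\le\tfrac12\big(\Delta_{m+2\kappa}(\pi)-\Delta_m(\pi)\big)\le\tfrac12\Delta_{m+2\kappa}(\pi).\qquad∎$$

**Completing the proof.** Fix a prior $\pi_0$. Set

$$T=\left\lceil\log_2\frac{4n\log K}{\delta^2}\right\rceil,\qquad A=2\log\frac{8nK}{\delta^2},\qquad\kappa=\frac nT,\qquad m_j=4n-2j\kappa.$$

Since $Ae^{-A}\le e^{-A/2}$, we have $KAe^{-A}\le\delta^2/(8n)$.

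In round $j=1,\dots,T$, draw $N_0=\lceil256(2+A)nT^2\rceil$ fresh observations. Apply Lemma 2 to $\pi_{j-1}$ with $m=m_j$, obtaining $W_j$. Discard the observations, and let

$$\pi_j=\pi_0(\cdot|W_1,\dots,W_j).$$

The lemma applies in each round because, given the earlier summaries, $\theta$ has law $\pi_{j-1}$ and the new observations are independent draws from $p_\theta$.

The numbers $d_j=\mathbb E\Delta_{m_j}(\pi_j)$ satisfy

$$d_0\le4n\log K,\qquad d_j\le\tfrac12d_{j-1}+\tfrac12\delta^2.$$

Thus $d_T\le2\delta^2$. Since $m_T=2n$, Lemma 1 and Jensen's inequality give

$$\mathbb E\,\Gamma(\pi_T)\le J_n+\delta.$$

The learner returns a hypothesis that is arbitrarily close to optimal for $\pi_T$. Hence the Bayes excess risk of every prior is at most $J_n+\delta$. The number of observations is $TN_0=O(n\log^4(nK/\delta))$.

It remains to remove the prior. Identify a learner with a map from samples to the closed convex hull of the loss vectors of $\mathcal H$ in $[0,1]^{\mathcal X\times[K]}$. These maps form a compact convex set, and actual learners approximate them uniformly. Expected excess risk is continuous and affine in the map, and affine in the prior. The minimax theorem gives $M_N\le J_n+\delta$. ∎

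### A.3 Proof of Theorem 2

**The upper bound.** Let $h^*$ be optimal on the target, and let $\hat h$ maximize the empirical surrogate. By symmetry, $\beta$ also bounds the absolute value of the expression in its definition. Hence

$$\langle b,h^*-\hat h\rangle_Q\le2\beta+\langle a,g_{h^*}-g_{\hat h}\rangle_P.$$

By the choice of $\hat h$ and symmetrization, the last term has expectation at most

$$\mathbb E\max_h\Big[\frac1n\sum_iY_ig_h(X_i)-\langle a,g_h\rangle_P\Big]\le2\,\mathrm{Rad}_n(g).$$

Dividing by two proves the guarantee for the algorithm. In particular, $M_n\le D_n$.

**Dualizing the decomposition.** Let

$$\xi(x)=\frac1n\sum_i\epsilon_i\mathbf 1[X_i=x].$$

Then $\mathrm{Rad}_n(g)$ is the maximum of $\mathbb E\sum_x\xi(x)g_{\tilde h}(x)$ over randomized rules that choose $\tilde h\in\mathcal H$ from $\xi$. Similarly, $\beta(g,c)$ is the maximum of

$$\sum_h\big[\langle z_h^b,h-c\rangle_Q-\langle z_h^a,g_h\rangle_P\big]$$

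over families $z_h=(z^a_h,z^b_h)\in\alpha_h\Theta$, where $\alpha$ is a probability vector on $\mathcal H$.

Both maximizations are over compact convex sets. By the minimax theorem, we may take the infimum over $(g,c)$ first. That infimum is $-\infty$ unless the coefficients of $g$ and $c$ vanish. So there are a rule $\tilde h$ and a family $z$ such that, for all $h$ and $x$,

$$P(x)z^a_h(x)=\mathbb E\big[\xi(x)\mathbf 1[\tilde h=h]\big],\qquad Q(x)\sum_hz^b_h(x)=0,\qquad D_n=\sum_h\langle z^b_h,h\rangle_Q.\tag{12}$$

**Constructing a prior.** Put $\alpha'_h=\Pr[\tilde h=h]$. Define a pair $(h,\xi')$ as follows. With probability $1/2$ it equals $(\tilde h,\xi)$. Otherwise, $h\sim\alpha$ and $\xi'=0$. Let $\pi$ be the law of

$$(a_h,b_h)=\frac{z_h}{\alpha_h+\alpha'_h}.$$

This world lies in $\Theta$, because $\Theta$ is convex and contains $0$.

By (12), $\mathbb E[\xi'(x)|h]=P(x)a_h(x)$. Also by (12), the mean world has uniformly random labels in both domains. Consequently,

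$$\Gamma(\pi)\ge\tfrac12\mathbb E\langle b_h,h\rangle_Q=D_n/4.$$

**The prior is hidden.** Let $f:\mathcal X\to[-1,1]$. Jensen's inequality and the bound $1\le\cosh u\le1+0.55u^2$ on $[-1,1]$ give

$$\mathbb E_\pi e^{n\langle a,f\rangle_P}\le\mathbb Ee^{n\sum_x\xi'(x)f(x)}\le(\mathbb E_P\cosh f)^n\le e^{0.55n\|f\|_P^2}.$$

For $\nu\ll\pi$, take $f=a_\nu:=\mathbb E_\nu a$ in the Donsker–Varadhan formula. Then

$$\mathrm{KL}(\nu\|\pi)\ge0.45n\|a_\nu\|_P^2=0.45n\,\chi^2(p_\nu\|p_\pi)\ge\tfrac n3\,\mathrm{KL}(p_\nu\|p_\pi).$$

Thus $D_n\le4J_{n/3}$.

Finally, $n\,\mathrm{Rad}_n(g)$ is nondecreasing in $n$ by Jensen's inequality, and $\beta\ge0$. Therefore $D_n\le6D_{6n}\le24J_{2n}$. Theorem 1(b) with $\lambda=2$ completes the proof. ∎

### A.4 Proof of Proposition 1

**The problem.** Let $B=\lceil C_0(\lambda L)^5\rceil$ for a sufficiently large constant $C_0$. Put $m_j=B^j$ for $j\in[L]$, and $n'=2\lambda n$. The assumption on $n$ ensures that $\sum_jm_j\le n$.

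Consider strings $\sigma=(\sigma_1,\dots,\sigma_L)$ with $\sigma_j\in\{\pm1\}^{m_j}$. A *node* is a proper prefix $\sigma_{<j}$, and its depth is $j-1$.

An input is a triple $(j,i,r)$. The pair $(j,i)$, with $i\in[m_j]$, is its *block*. The vector $r$ assigns a sign $r(v)$ to every node $v$. In both domains, $r$ is uniform given the block.

Each block has source mass $1/n'$ and target mass $1/(Lm_j)$. The remaining source mass lies on one extra point, where all hypotheses equal $1$. The hypotheses are

$$h_\sigma(j,i,r)=\sigma_j(i)\,r(\sigma_{<j}).$$

Let $a_\sigma$ equal $h_\sigma$ on the blocks and $0$ on the extra point.

**The modulus is large.** Let $\pi$ be the law of $(a_\sigma,a_\sigma)$ for uniform $\sigma$. Its mean is zero, and each of its worlds has $V=0$. So $\Gamma(\pi)=1/2$.

The signs $r(v)$ are orthonormal. For $\nu\ll\pi$, summing over nodes $v$ of depth $j-1$, we therefore have

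$$\begin{aligned}
n'\|a_\nu\|_P^2&=\sum_{j,i,v}\nu(\sigma_{<j}=v)^2\,\big(\mathbb E_\nu[\sigma_j(i)|\sigma_{<j}=v]\big)^2\\
&\le\sum_{j,i}\mathbb E_\nu\Big[\big(\mathbb E_\nu[\sigma_j(i)|\sigma_{<j}]\big)^2\Big]\le2\,\mathrm{KL}(\nu\|\pi).
\end{aligned}$$

The last step uses the chain rule, superadditivity and Pinsker's inequality. Since $\mathrm{KL}(p_\nu\|p_\pi)\le\|a_\nu\|_P^2$, the prior is $\lambda n$-hidden.

**Every decomposition is costly.** Given the sample $(X_k,\epsilon_k)_{k\le n}$ in Definition 4, construct $\sigma$ one level at a time. If block $(j,i)$ is occupied, set $\sigma_j(i)=\epsilon\,r(\sigma_{<j})$ using its first sample. Otherwise use an independent uniform sign.

The resulting $\sigma$ is uniform, and it is independent of the inputs and of all unused signs. Hence

$$\mathrm{Rad}_n(g)\ge\kappa\,\mathbb E\langle a_\sigma,g_{h_\sigma}\rangle_P,\qquad\kappa=\frac{n'}n\Big(1-(1-1/n')^n\Big)\in[7/8,1].$$

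Averaging the definition of the bias over $\sigma$ gives

$$\beta(g,c)\ge1-\mathbb E\langle a_\sigma,g_{h_\sigma}\rangle_P.$$

Therefore $\beta+\mathrm{Rad}_n\ge\kappa\beta+\mathrm{Rad}_n\ge\kappa\ge7/8$.

**A good learner exists.** Fix any common label function $a:\mathcal X\to[-1,1]$. For a node $v$ of depth $j-1$, define

$$c_{v,i}=\mathbb E_r[a(j,i,r)\,r(v)],\qquad e_v=\frac1{m_j}\sum_ic_{v,i}^2.$$

By Bessel's inequality, the values $e_v$ at each depth sum to at most $1$. For a prefix $v=(\sigma_1,\dots,\sigma_d)$, define its score by

$$u(v)=\sum_{j\le d}\frac1{Lm_j}\sum_i\sigma_j(i)\,c_{\sigma_{<j},i}.$$

For a full string, $u(\sigma)=\langle a,h_\sigma\rangle_Q$. The $j$-th term has absolute value at most $\sqrt{e_{\sigma_{<j}}}/L$.

*First stage: find the nodes with large $e_v$.* Use a $\mathrm{Poisson}(n/4)$ number of samples. This number exceeds $n/2$ with probability at most $4/n\le1/L$, in which case the learner returns any hypothesis.

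The blocks receive independent $\mathrm{Poisson}(1/(8\lambda))$ numbers of samples. Each has at least two with a known probability $\alpha\ge1/(140\lambda^2)$.

For a node $v$ of depth $j-1$ and a block $(j,i)$, compute $yy'r(v)r'(v)$ from the block's first two samples. Use $0$ if there are fewer than two. These statistics lie in $[-1,1]$, are independent across $i$, and have means $\alpha c_{v,i}^2$. Let $\hat e_v$ be their average divided by $\alpha$.

Put $\tau=1/(3L^2)$. Hoeffding's inequality gives

$$\Pr[|\hat e_v-e_v|>\tau]\le2e^{-m_j\alpha^2\tau^2/2}.$$

There are at most $2^{2m_j/B}$ nodes of depth $j-1$. For large $C_0$, we have $B\alpha^2\tau^2/2\ge2L+2$. So all estimates are accurate to $\tau$, except with probability at most $2Le^{-2L}\le1/L$.

Call the root and all nodes with $\hat e_v\ge2\tau$ *candidates*. When the estimates are accurate, there are at most $1+L/\tau\le4L^3$ candidates, and every other node has $e_v\le1/L^2$.

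Let $\sigma^*$ be optimal, and let $v^*$ be its deepest candidate prefix. The first term after $v^*$ contributes at most $1/L$ to the score. Each later term contributes at most $1/L^2$. Hence

$$u(v^*)\ge u(\sigma^*)-2/L.$$

*Second stage: compare the candidates.* Estimate each candidate's score by importance weighting on the remaining $\lceil n/2\rceil$ samples. A sample at level $j$ has weight $n'/(Lm_j)$. Each estimate is unbiased and has variance at most

$$\frac2n\sum_j\frac{n'}{L^2m_j}\le\frac{8\lambda}{L^2B}.$$

The expected largest error is therefore at most $\sqrt{32\lambda L/B}\le1/L$.

Select the candidate with the best estimate, and complete it with uniform random signs. The completion leaves its expected score unchanged. When the first stage succeeds, the expected score is at least $u(\sigma^*)-4/L$, so the expected excess risk is at most $2/L$. Adding the two failure probabilities gives $M_n\le4/L$. ∎

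## B Proofs for Section 4

### B.1 Proof of Theorem 3

Let $J^{e_0}$ be the modulus for the problem in which observations come from the target. Let $\pi$ be $2\rho n$-hidden for the sources.

For $\nu\ll\pi$, the mean worlds $\theta_\nu$ and $\theta_\pi$ lie in $\Theta$ by convexity. Definition 5 gives

$$2n\,\mathrm{KL}(p^{e_0}_\nu\|p^{e_0}_\pi)\le2\rho n\sum_ew_e\mathrm{KL}(p^e_\nu\|p^e_\pi)=2\rho n\,\mathrm{KL}(p_\nu\|p_\pi)\le\mathrm{KL}(\nu\|\pi).$$

Consider the image of $\pi$ under $\theta\mapsto(p^{e_0}_\theta,p^{e_0}_\theta)$. It has the same gap as $\pi$. It is $2n$-hidden, because each of its reweightings lifts to a reweighting of $\pi$ with the same KL divergence. Hence $J_{2\rho n}\le J^{e_0}_{2n}$.

Apply Theorem 1(a) to the sources and Theorem 1(b) to the target:

$$M_N\le J_{2\rho n}+\delta\le J^{e_0}_{2n}+\delta\le C\log(nK/\delta)\,M^{e_0}_n+2\delta.\qquad∎$$

### B.2 Proof of Proposition 2

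For each $\theta\in\Theta$, fix an index $\phi_\theta$ with $\theta\in\Theta_{\phi_\theta}$. Repeat Appendix A.1 with

$$\theta'=\mathbb E[\theta|S,\phi_\theta].$$

This world lies in $\Theta_{\phi_\theta}$. The priors stay hidden, since that argument used only $\mathbb E[\theta|\theta']=\theta'$. Inequality (5) still holds, because the learner's output is independent of $\theta$ given $(S,\phi_\theta)$. The proof of (6) is unchanged.

In place of (4), we have

$$\lambda nI_{j+1}\le I(\theta;S,\phi_\theta)\le nI_j+\log|\mathcal G|.$$

It follows that

$$nI_T\le\frac\delta2+\frac{\log|\mathcal G|}{\lambda-1}.$$

Summing (5) and adding (6) proves the claim. ∎

## C More Related Work

**Ideas used in the proofs.** The quantity $\Delta_m$ is the information bottleneck objective [22]. Its relation to strong data processing, including the perturbation argument in Lemma 1, follows [21]. Decomposing a measure into concentrated components is a central step in Austin's work [23].

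Choosing a sample size at which conditional information is small is a standard device [24, 25]. The surrogates in Definition 4 resemble the linear contrasts behind polyhedral estimates [15].

The steps we believe to be new are the iteration of posterior means in Appendix A.1 and the use of a sampled copy of the bottleneck variable to halve $\Delta_m$ in Lemma 2.

**Other resources.** We count source labels and treat the input distributions as known. The cost of learning enough about those distributions can grow with the input space [28]. Other work studies adaptive sampling for the worst observed domain [29], the number of randomly drawn domains needed to generalize [30], and the limits of adapting to sources of unknown quality [31]. Those results give worst-case rates in different models.
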